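# The Optimal Order of the Information Gain Splitting Threshold for Data Streams with Many-Valued Attributes

Claude

*Autonomous unpublished manuscript*

**Abstract**—A binary decision tree scores a nominal attribute by the information gain of the best partition of its values. The Gaussian Decision Tree compares two such scores, computed from $n$ elements, using a threshold of order $n^{-1/2}$ that ignores the number $m$ of values. A union bound over the partitions gives order at least $\sqrt{m/n}$. We show that in general neither order is the right one. Consider independent, identically distributed elements, $K$ classes and an error probability $\delta\le1/4$, and put $d=K+\ln(1/\delta)$. Assume that $n$ is large, $K\le m\le n/\ln^6n$ and $d\le n^{1/5}$. Up to absolute constants, the smallest valid threshold is $(m/n)^{2/3}+\sqrt{d/n}$, and the smallest difference of gains that any test can detect is $(m/(n\ln n))^{2/3}+\sqrt{d/n}$. Hence, for fixed $K$ and $\delta$, a threshold of the Gaussian order is valid exactly when $m=O(n^{1/4})$. The best possible test extends this range exactly to $m=O(n^{1/4}\ln n)$.

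**Index Terms**—Data streams, decision trees, information gain, nominal attributes, lower bounds

## 1 Introduction

A decision tree learned from a data stream must commit to a splitting attribute after seeing finitely many elements. The usual rule, introduced with the Hoeffding Tree [6], waits until the two highest empirical gains differ by more than a threshold. Rutkowski, Jaworski, Pietruczuk and Duda [20] derived such a threshold from a normal approximation. For two classes, their Gaussian Decision Tree declares attribute $a^x$ better than $a^y$ when

$$\bar g_x-\bar g_y>z_{(1-\delta)}\sqrt{2Q/n}.\tag{1}$$

Here $z_{(1-\delta)}$ is a normal quantile, and $Q$ depends only on a lower bound for the class fractions.

The trees in [20] are binary and the attributes are nominal, so each gain in (1) is a maximum over exponentially many partitions. The derivation in [20, Lemma 2] treats the maximizing partition as fixed in advance, and the number of values does not appear in (1). We determine how far a criterion of this form can be taken, and how much further any other test can go.

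The elements reaching a node are assumed independent and identically distributed. There are at most $K$ classes, and every attribute has at most $m$ values. For one attribute, let $P(v,k)$ be the probability of value $v$ and class $k$, and let $p$ be the class distribution. For a set $A$ of values, put $P(A,k)=\sum_{v\in A}P(v,k)$ and $P(A)=\sum_kP(A,k)$. Let $T_A$ be the table with rows $P(A,\cdot)$ and $P(A^c,\cdot)$. The information gain $g(A)$ is the mutual information of this table, and the gain of the attribute is $g=\max_Ag(A)$. A bar marks a quantity computed from sample frequencies. Logarithms are natural.

We study two numbers.

- $\epsilon_{\rm emp}$ is the smallest valid threshold for the statistic in (1). It is the infimum of those $\epsilon$ for which $\Pr(\bar g_x-\bar g_y>\epsilon)\le\delta$ on every stream with $g_x\le g_y$.
- $\epsilon_{\rm opt}$ is the smallest detectable difference. It is the infimum of those $\epsilon$ for which some randomized test on $n$ elements accepts $a^x$ with probability at most $\delta$ whenever $g_x\le g_y$, and at least $1-\delta$ whenever $g_x\ge g_y+\epsilon$.

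The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $\asymp$ means equality up to such constants. Throughout the paper $n$ exceeds an absolute constant and

$$2\le K\le m\le\frac n{\ln^6n},\qquad 0<\delta\le\frac14,\qquad d:=K+\ln\frac1\delta\le n^{1/5}.\tag{2}$$

Under these assumptions our results are the following.

i) For the empirical gain (Theorems 1 and 2),
$$\epsilon_{\rm emp}\asymp\Big(\frac mn\Big)^{2/3}+\sqrt{\frac dn}.\tag{3}$$

ii) For arbitrary tests (Theorems 2 and 3),
$$\epsilon_{\rm opt}\asymp\Big(\frac m{n\ln n}\Big)^{2/3}+\sqrt{\frac dn}.\tag{4}$$

iii) Both numbers are nondecreasing in $m$. Hence, for fixed $K$ and $\delta$, we have $\epsilon_{\rm emp}=O(n^{-1/2})$ if and only if $m=O(n^{1/4})$, and $\epsilon_{\rm opt}=O(n^{-1/2})$ if and only if $m=O(n^{1/4}\ln n)$.

The exponent $2/3$ has an informal explanation. Suppose that values of total probability $w$ fit both branches almost equally well. Fitting their noise adds about $\sqrt{wm/n}$ to the empirical gain. Moving all of them to one branch adds about $w^2$ to the true gain, so near an optimal partition $w$ cannot be large. The two effects balance at $w=(m/n)^{1/3}$.

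Section 2 reviews earlier work and states the results that we quote. Section 3 proves (3) and the lower bound in (4), and gives two examples. Section 4 presents the algorithm attaining (4), and Section 5 concludes.

## 2 Related Works

a) *Splitting criteria.* Normal approximations were proposed in [11] and [20], and McDiarmid's inequality was used in [21]. For a fixed split and two classes, De Rosa and Cesa-Bianchi [5] proved a confidence radius of order $\ln n\sqrt{\ln(1/\delta)/n}$. They handle several candidate splits by a union bound, as does the recent Gini criterion [19]. Over all partitions of $m$ values, this gives order at least $\sqrt{m/n}$. Other recent papers address repeated testing [2] and penalties for tree complexity [12]. We know of no earlier determination of $\epsilon_{\rm emp}$ or $\epsilon_{\rm opt}$.

b) *Optimal partitions.* Exhaustive search is known to favor attributes with many values [17]. We describe a partition by two class distributions and a separating hyperplane, following Chou [4]. Faster rates under a margin condition, which limits the mass near a decision boundary, go back to Mammen and Tsybakov [18]. Such conditions were assumed for quantizers in [14], [15], whereas Lemma 1 below holds for every distribution. Its proof moves mass between the branches, an idea also used in the analysis of Hartigan's clustering method [22].

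c) *Nonsmooth functionals.* Saving a logarithm by unbiased estimation of an approximating function, with a lower bound by moment matching, is due to Lepski, Nemirovski and Spokoiny [13]; see also [3]. Such savings are known for entropy and $L_1$ distance [9], [10], [24], [25]. Those functionals are sums over the values. The gain $g$ is a maximum of such sums, which changes the exponent and requires a uniform correction. We obtain one from a one-sided band-limited approximation, in the spirit of Beurling and Selberg (see [23]). We also use the standard second moment method for testing problems [8].

d) *Quoted results.* Besides textbook inequalities, we need three facts. Here $\mathrm{KL}$ is the Kullback–Leibler divergence and $\bar P$ is the empirical distribution of $N$ independent draws from $P$.

**Fact A** [1, Theorem I.3]. On an alphabet of $j$ symbols, $E\,e^{t\,\mathrm{KL}(\bar P\|P)}\le(1-t/N)^{1-j}$ for $0\le t<N$. In particular, $\Pr(\mathrm{KL}(\bar P\|P)>u)\le2^{j-1}e^{-Nu/2}$.

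**Fact B** [16], see also [7, Theorem 2.11]. Let a family of sets have VC dimension at most $D$. Let $\alpha,\nu,\delta'\in(0,1/2]$ and $N\ge C\alpha^{-2}\nu^{-1}\big(D\ln(1/\nu)+\ln(1/\delta')\big)$. With probability at least $1-\delta'$, every set $E$ of the family satisfies $|\bar P(E)-P(E)|\le\alpha(\bar P(E)+P(E)+\nu)$.

**Fact C** [3, Lemma 1, with Bernstein's approximation theorem]. For every even $\ell\ge2$ there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $\ell$ and $\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c/\ell$.

## 3 Main Result

Put
$$L=\ln n,\qquad\gamma=\sqrt{d/n}\le n^{-2/5},\qquad\phi(\rho)=\rho^{2/3}+L^2\rho.$$
Note that $\phi(\rho)\le2\rho^{2/3}$ for $\rho\le L^{-6}$.

For nonnegative vectors let $\mathrm{He}(a,a')=\sum_k(\sqrt{a_k}-\sqrt{a'_k})^2$. For probability vectors, $\mathrm{He}\le\mathrm{KL}$. The identity $a-a'=2\sqrt{a'}(\sqrt a-\sqrt{a'})+(\sqrt a-\sqrt{a'})^2$ and the Cauchy–Schwarz inequality show that $\mathrm{He}(a,a')\le M$ implies

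$$\Big|\sum_k(a_k-a'_k)f_k\Big|\le2\Big(M\sum_ka'_kf_k^2\Big)^{1/2}+M\|f\|_\infty.\tag{5}$$

Let $\mathcal G$ be the set of class distributions whose coordinates are positive multiples of $n^{-2}$. Every distribution $a$ has a *rounding* $a'\in\mathcal G$ with $a'_k\ge e^{-1/n}a_k$. To obtain it, take $(\lfloor(n^2-K)a_k\rfloor+1)/n^2$ and add the missing mass to one coordinate.

A *pair* is an element $q=(l,r)$ of $\mathcal G^2$. It proposes class distributions for the left and right branches. There are at most $n^{4K}$ pairs. For each of them define

$$h_k=\ln\frac{l_k}{r_k},\qquad z_v=\sum_kP(v,k)h_k,\qquad G(A,q)=H(p)+\sum_kp_k\ln r_k+\sum_{v\in A}z_v,$$

where $H$ is the entropy. Then $|h_k|\le2L$. If $T_{A,q}$ is the table with rows $P(A)l$ and $P(A^c)r$, direct substitution gives

$$g(A)-G(A,q)=\mathrm{KL}(T_A\|T_{A,q}).\tag{6}$$

The set $A_q=\{v:z_v>0\}$ maximizes $G(\cdot,q)$. Put $\eta(q)=g-G(A_q,q)\ge0$. Rounding the class distributions in the branches of an optimal partition gives a pair $q^*$ with $\eta(q^*)\le1/n$.

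The same argument applied to the sample gives

$$0\le\bar g-\max_q\max_A\bar G(A,q)\le1/n.\tag{7}$$

The set $A_q$ is always defined from the true distribution. Writing $t_+=\max\{t,0\}$, we therefore have

$$\max_A\bar G(A,q)=\bar G(A_q,q)+\sum_v\Delta_v(q),\qquad\Delta_v(q)=(\bar z_v)_+-\mathbf 1\{z_v>0\}\bar z_v\ge0.\tag{8}$$

For a set $S$ of values, let
$$\Gamma(S)=\sum_{v\in S}|z_v|,\qquad U(S)=\sum_kP(S,k)h_k^2.$$
The first number is the cost of sending $S$ to the wrong branches. The second measures the sampling noise on $S$. The next lemma shows that, for a good pair, a set of small cost has little noise.

*Lemma 1:* For every pair $q$, every set $S$ and every $\rho>0$,
$$\sqrt{\rho\,U(S)}\le\Gamma(S)+\eta(q)+C\phi(\rho).$$

*Proof:* Put $M=\Gamma(S)+\eta(q)$. Suppose first that $S$ is contained in $A_q$ or in its complement. Both $A=A_q$ and the symmetric difference $A=A_q\triangle S$ satisfy $G(A,q)\ge g-M$ and $g(A)\le g$. By (6), both satisfy $\mathrm{He}(T_A,T_{A,q})\le M$.

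The first rows of the two tables $T_A$ differ by $P(S,\cdot)$, and those of the two tables $T_{A,q}$ differ by $P(S)l$. Two applications of (5) give, for every $f$,

$$\Big|\sum_k\big(P(S,k)-P(S)l_k\big)f_k\Big|\le4\Big(M\sum_kl_kf_k^2\Big)^{1/2}+2M\|f\|_\infty.\tag{9}$$

The second rows give the same inequality with $r$ in place of $l$. Taking $f=\operatorname{sign}h$ in both versions yields
$$P(S)\|l-r\|_1\le8\sqrt M+4M.$$

Next take $f=h^2\mathbf 1\{h<0\}$ in the version with $l$, and $f=h^2\mathbf 1\{h>0\}$ in the version with $r$. For $t\ge0$ we have $t^2\le e^t-1$ and $t^4\le5e^t$. Thus
$$\min(l_k,r_k)h_k^2\le|l_k-r_k|,\qquad\min(l_k,r_k)h_k^4\le5\max(l_k,r_k).$$
Adding the two instances of (9), we obtain
$$U(S)\le P(S)\|l-r\|_1+8\sqrt{5M}+16L^2M\le26\sqrt M+20L^2M.$$

An arbitrary $S$ splits into two sets of the kind just considered, so $U(S)\le52\sqrt M+40L^2M$. By Young's inequality,
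$$\sqrt{\rho\,U(S)}\le\sqrt{52\rho}\,M^{1/4}+L\sqrt{40\rho M}\le M+C\phi(\rho).\qquad\square$$

In the next two lemmas the sample may have any fixed size $N\in[n/16,n]$.

*Lemma 2:* With probability at least $1-\delta/20$, every pair satisfies
$$|\bar G(A_q,q)-G(A_q,q)|\le\eta(q)/2+C\gamma.$$

*Proof:* Let $p'$ be the rounding of $p$. Define $f(v,k)=\ln(l_k/p'_k)$ for $v\in A_q$, and $f(v,k)=\ln(r_k/p'_k)$ otherwise. Then $|f|\le2L$ and

$$\bar G(A_q,q)-G(A_q,q)=\sum_{v,k}(\bar P-P)(v,k)f(v,k)-\mathrm{KL}(\bar p\|p')+\mathrm{KL}(p\|p').\tag{10}$$

We have $\mathrm{KL}(p\|p')\le1/n$ and $\mathrm{KL}(\bar p\|p')\le\mathrm{KL}(\bar p\|p)+1/n$. By Fact A, both are at most $C\gamma^2$ with probability at least $1-\delta/40$.

Consider the family of sets $(A_q\times W)\cup(A_q^c\times W')$, where $q$ is a pair and $W,W'$ are sets of classes. Each $A_q$ is cut from the vectors $P(v,\cdot)\in\mathbb R^K$ by a homogeneous halfspace. By Sauer's lemma, the family has at most $(7e)^K4^K<2^{7K}$ traces on $7K$ points. Its VC dimension is therefore less than $7K$.

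For each integer $1\le j\le L/2$, apply Fact B with $\nu=e^{-j}$, $\delta'=2^{-j}\delta/40$ and $\alpha=C\gamma\sqrt{je^j}\le1/2$. Every set of the family with $P(E)\le e^{1-j}$ then satisfies
$$|\bar P(E)-P(E)|\le C\gamma\sqrt{je^{-j}}\le C\gamma e^{-j/3}.$$
Choose the largest admissible $j$ for each set. With probability at least $1-\delta/40$, all sets of the family satisfy

$$|\bar P(E)-P(E)|\le C\gamma\big(P(E)+n^{-1/2}\big)^{1/3}.\tag{11}$$

The level sets $\{f>t\}$ and $\{f<-t\}$ belong to the family. Since $p\le2p'$, Markov's inequality gives $P(f>t)\le4e^{-t}$. The cells where $f<-t$ have mass at most $e^{-t}$ in $T_{A_q,q}$. By (6) and the inequality $a\le2a'+2(\sqrt a-\sqrt{a'})^2$, it follows that $P(f<-t)\le2e^{-t}+2\eta(q)$.

Integrating (11) over $0\le t\le2L$ bounds the absolute value of the sum in (10) by
$$C\gamma\big(1+L\eta(q)^{1/3}\big)\le C\gamma+\eta(q)/2+C(\gamma L)^{3/2}.$$
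The last term is at most $C\gamma$. □

*Lemma 3:* Fix a set $\mathcal V$ of values. With probability at least $1-\delta/20$, every pair satisfies
$$\sum_{v\in\mathcal V}\Delta_v(q)\le\eta(q)/4+C\phi(|\mathcal V|/n)+C\gamma.$$

*Proof:* For each $S\subseteq\mathcal V$, apply Fact A to the $K$ cells $S\times\{k\}$ and the complement of their union. By a union bound, with the required probability all these sets satisfy
$$\mathrm{He}(\bar P(S,\cdot),P(S,\cdot))\le\rho:=C(|\mathcal V|+d)/n.$$

We have $\Delta_v=|\bar z_v|$ on the two sets $\{v\in\mathcal V:\bar z_v<0<z_v\}$ and $\{v\in\mathcal V:z_v\le0<\bar z_v\}$, and $\Delta_v=0$ on the rest of $\mathcal V$. If $S$ is either set, (5) gives
$$\sum_{v\in S}\Delta_v+\Gamma(S)=\Big|\sum_{v\in S}(\bar z_v-z_v)\Big|\le2\sqrt{\rho\,U(S)}+2L\rho.$$
By Lemma 1 with $256\rho$ in place of $\rho$, the right side is at most $(\Gamma(S)+\eta(q))/8+C\phi(\rho)$. Add the bounds for the two sets. The claim follows because $\phi$ is subadditive and $\phi(d/n)\le C\gamma$. □

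*Theorem 1:* Assume (2). For every attribute, with probability at least $1-\delta/2$,
$$-C\gamma\le\bar g-g\le C\big((m/n)^{2/3}+\gamma\big).$$
Consequently, $\epsilon_{\rm emp}\le C((m/n)^{2/3}+\gamma)$.

*Proof:* Apply Lemma 2, and Lemma 3 with $\mathcal V$ the set of all values. For every pair, (8) is at most $g-\eta(q)/4+C\gamma+C\phi(m/n)$. For $q^*$, it is at least $g-C\gamma$. Now use (7). A union bound over the two attributes gives the last statement. □

We turn to the lower bounds. Write $O_P(t)$ for a random quantity whose absolute value is at most $C_\varepsilon t$ with probability at least $1-\varepsilon$, for every $\varepsilon>0$, where $C_\varepsilon$ depends only on $\varepsilon$.

Two uniform signs with correlation $\theta$ have mutual information
$$I(\theta)=\tfrac12\big[(1+\theta)\ln(1+\theta)+(1-\theta)\ln(1-\theta)\big].$$
Put $\kappa=I'(1/2)=\frac12\ln3$. Let $T_0(b,k)=(1+bk/2)/4$ for $b,k=\pm1$, and let $u_2$ be the uniform distribution on two points. Since $\ln(1+bk/2)=I(1/2)+\kappa(bk-1/2)$, the mutual information of any joint distribution $T$ of two signs $B,Y$ equals

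$$I(\tfrac12)+\kappa\big(E_T[BY]-\tfrac12\big)+\big[\mathrm{KL}(T\|T_0)-\mathrm{KL}(T_B\|u_2)\big]-\mathrm{KL}(T_Y\|u_2).\tag{12}$$

Here $T_B$ and $T_Y$ are the marginals. The difference in square brackets is nonnegative by the data processing inequality.

Our main example has two classes, $Y=\pm1$, and an attribute with two frequent values and many rare ones. Its values are $(j,\sigma)$, where $j\in\{0,\dots,M\}$ and $\sigma=\pm1$. The index $j$ equals $0$ with probability $1-w$ and takes each other value with probability $w/M$. The sign $\sigma$ is uniform and independent of $j$. The class is

$$Y=\sigma Z,\qquad Z=\pm1,\qquad E[Z\mid j,\sigma]=\theta_j,\qquad\theta_0=\tfrac12.\tag{13}$$

The two classes are exactly balanced.

*Lemma 4:* Let $w\le0.01$ and $g_0=I(1/2)-\kappa w/2$. The gain of attribute (13) satisfies
$$0\le g-g_0-\frac{\kappa w}M\sum_{j=1}^M|\theta_j|\le7w^2.$$

*Proof:* If a partition keeps $(0,1)$ and $(0,-1)$ together, its gain is at most the binary entropy of $w$. This is less than $0.06$, while $g_0>0.12$.

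Otherwise, label the branches by a sign $B$ with $B(0,\sigma)=\sigma$. The distribution of $(B,Y)$ is then $T=(1-w)T_0+wT'$ for some distribution $T'$. As $T_0\ge1/8$,
$$\mathrm{KL}(T\|T_0)\le\chi^2(T\|T_0)=w^2\chi^2(T'\|T_0)\le7w^2.$$
The maximum of $E[BY]$ over these partitions is $(1-w)/2+(w/M)\sum_{j\ge1}|\theta_j|$. Formula (12) completes the proof. □

*Theorem 2:* Assume (2). Then
$$\epsilon_{\rm emp}\ge c\big((m/n)^{2/3}+\gamma\big),\qquad\epsilon_{\rm opt}\ge c\big((m/(nL))^{2/3}+\gamma\big).$$
The second bound holds even if a better attribute has to be accepted only with probability $3/4$.

*Proof:* In each construction the class determines a uniform sign. Let $a^y$ be this sign multiplied by an independent sign of mean $\theta\in[0.4,0.6]$. Then $g_y=I(\theta)$ can be given any value in $[0.09,0.19]$. We use the same $\theta$ under all hypotheses being compared, so $a^y$ does not affect likelihood ratios.

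Expanding as in (12), $\bar g_y$ is at most a sample mean of bounded variables with expectation $g_y$, plus the divergence of the empirical table from the true one. The divergence is $O_P(K/n)$ by Fact A. Therefore

$$\bar g_y\le g_y+O_P(n^{-1/2}).\tag{14}$$

In Steps 1 and 2 we assume $m\ge n^{1/4}$, since otherwise the terms containing $m$ are at most $\gamma$. In these steps $a^x$ is attribute (13) with $M=\lfloor m/2\rfloor-1$.

*Step 1: the bias of the empirical gain.* Take $\theta_j=0$ for $j\ge1$ and $w=0.01(M/n)^{1/3}$. Then $\lambda=nw/M\ge1$. Let $S_j$ be the sum of $Z$ over the sample elements with index $j$. For $j\ge1$ we have $ES_j^2=\lambda$ and $ES_j^4\le4\lambda^2$. Hölder's inequality gives $E|S_j|\ge\sqrt\lambda/2$.

Choose $B(0,\sigma)=\sigma$ and $B(j,\sigma)=\sigma\operatorname{sign}S_j$ for $j\ge1$, breaking ties arbitrarily. The sample mean of $BY$ is $(S_0+\sum_{j\ge1}|S_j|)/n$. Its expectation is at least $(1-w)/2+0.05(M/n)^{2/3}$. Changing one element changes it by at most $2/n$, so by McDiarmid's inequality it is within $O_P(n^{-1/2})$ of its expectation. Apply (12) to the empirical table, where the last term is $O_P(1/n)$, and compare with Lemma 4. Since $0.05\kappa-0.0007>0.026$,

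$$\bar g_x-g_x\ge0.026(M/n)^{2/3}-O_P(n^{-1/2}).\tag{15}$$

Taking $g_y=g_x$ and using (14), we obtain $\epsilon_{\rm emp}\ge c(m/n)^{2/3}-Cn^{-1/2}$.

*Step 2: arbitrary tests.* Choose an even $\ell\in[2L,2L+2]$. Take $\nu_0,\nu_1$ from Fact C and put $b_i=\int|t|\,d\nu_i$. Then $b_1-b_0\ge4c_0/L$ for an absolute constant $c_0>0$. Define
$$w=\Big(\frac{c_0^2M}{294\,nL}\Big)^{1/3},\qquad s=\frac{7Lw}{c_0}.$$
By (2), both tend to zero. Also $nws^2/M=L/6$.

Under hypothesis $i\in\{0,1\}$, let $\theta_j=s\xi_j$, where $\xi_1,\dots,\xi_M$ are independent draws from $\nu_i$. By Hoeffding's inequality, $M^{-1}\sum_j|\xi_j|$ is within $c_0/L$ of $b_i$ with probability $1-o(1)$. Set
$$g_y=g_0+\kappa ws(b_0+c_0/L)+7w^2.$$
By Lemma 4, with probability $1-o(1)$ we have $g_x\le g_y$ under hypothesis 0, and
$$g_x\ge g_y+7(2\kappa-1)w^2\ge g_y+w^2/2$$
under hypothesis 1.

We show that the two distributions of the sample are close. The values of $a^x$ have the same distribution under both hypotheses, so condition on them. Groups of signs $Z$ with different indices $j$ are then independent. A group of $t$ signs with index $j\ge1$ has density
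$$\int\prod_{a=1}^t(1+s\xi Z_a)\,d\nu_i(\xi)$$
with respect to the uniform distribution. The monomials in $Z_1,\dots,Z_t$ are orthonormal, and their coefficients in the two densities agree up to degree $\ell$. The total variation distance for the group is therefore at most $\big(\sum_{a>\ell}\binom tas^{2a}\big)^{1/2}$.

The size $t$ is binomial, and $E\binom ta\le(nw/M)^a/a!$. By Jensen's inequality and $a!\ge(a/e)^a$, the distance for the whole sample is at most
$$M\Big(\sum_{a>\ell}\frac{(L/6)^a}{a!}\Big)^{1/2}\le M\Big(\sum_{a>\ell}4^{-a}\Big)^{1/2}\le M2^{-\ell}=o(1).$$
Thus no test accepts with probability at most $1/4+o(1)$ under hypothesis 0 and at least $3/4-o(1)$ under hypothesis 1. It follows that $\epsilon_{\rm opt}\ge w^2/2\ge c(m/(nL))^{2/3}$.

*Step 3: the term $\gamma$.* Put $K'=\lfloor K/2\rfloor$. Let the values of $a^x$ and the classes both range over $\{1,\dots,K'\}\times\{\pm1\}$. For $\xi\in\{\pm1\}^{K'}$, write $\xi(j,\sigma)=\sigma\xi_j$ and define
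$$P_\xi(v,k)=\frac{\mathbf 1\{v=k\}}{4K'}+\frac{1+s\,\xi(v)\xi(k)}{8K'^2},\qquad s=\sqrt{\frac{K'+\ln(1/\delta)}{2n}}\asymp\gamma.$$
Let $P_0$ be the same distribution with $s=0$. Take $g_y=I(1/2)$.

Under $P_0$, a set containing a fraction $\beta$ of the values has gain equal to the mutual information of two Bernoulli($\beta$) variables with correlation $\theta=1/2$. As a function of $\theta$, this information and its first derivative vanish at zero. With $u=\beta(1-\beta)$, its second derivative is
$$\frac{u^2}{\beta^2+\theta u}+\frac{u^2}{(1-\beta)^2+\theta u}+\frac{2u}{1-\theta}=\frac{u(1+\theta)}{(1-\theta)(\theta+u(1-\theta)^2)}.$$
This is nondecreasing in $u$. Hence $\beta=1/2$ is optimal, and $g_x=I(1/2)=g_y$.

Under $P_\xi$, the signs $\xi(v)$ and $\xi(k)$ have correlation $(1+s)/2$. Thus $g_x\ge I((1+s)/2)\ge g_y+s/4$. The table of these two signs has entries bounded away from zero, so its empirical information is within $O_P(n^{-1/2})$ of the true one. With (14), this gives

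$$\bar g_x-\bar g_y\ge s/4-O_P(n^{-1/2}).\tag{16}$$

Let $\xi,\xi'$ be independent and uniform, and put $t=\sum_j\xi_j\xi'_j/K'$. We have $P_0=1/(8K'^2)$ off the diagonal. On the diagonal $P_0$ is larger and the product of the perturbations is positive. Therefore
$$\sum_{v,k}\frac{P_\xi(v,k)P_{\xi'}(v,k)}{P_0(v,k)}\le1+\frac{s^2t^2}2.$$
The likelihood ratio of the mixture of the distributions $P_\xi^n$ to $P_0^n$ thus has second moment at most
$$Ee^{ns^2t^2/2}\le\delta^{-1/4}Ee^{K't^2/4}\le\sqrt2\,\delta^{-1/4}.$$
The last inequality holds because the even moments of $\sqrt{K'}\,t$ are at most those of a standard normal variable.

Suppose that an event has probability at least $3/4$ under every $P_\xi$. By the Cauchy–Schwarz inequality, its probability under $P_0$ is at least $9\delta^{1/4}/(16\sqrt2)$, which exceeds $\delta$ for $\delta\le1/4$. Applied to acceptance by a test, this gives $\epsilon_{\rm opt}\ge s/4$. Applied to (16), it gives $\epsilon_{\rm emp}\ge s/4-Cn^{-1/2}$.

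*Step 4: removing the subtracted terms.* Let $a^x=YZ_1$ and $a^y=YZ_2$, where $Y,Z_1,Z_2$ are independent signs with means $0,\frac12,\frac12$. Then $g_x=g_y$. By (12) and Fact A,
$$\bar g_x-\bar g_y=\kappa(\bar Z_1-\bar Z_2)+O_P(1/n).$$
The central limit theorem and $\delta\le1/4$ give $\epsilon_{\rm emp}\ge cn^{-1/2}$. A suitable convex combination of this bound with those of Steps 1 and 3 proves the claim for $\epsilon_{\rm emp}$. Steps 2 and 3 prove the claim for $\epsilon_{\rm opt}$. □

The second bound also covers sequential procedures, because accepting $a^x$ within the first $n$ elements defines a test.

**EXAMPLE 1**

Fix $\delta$ and $Q$, and let $m=\lceil n^{1/3}\rceil$. For each $n$ take the stream of Step 1, but with $g_y=g_x+0.01(M/n)^{2/3}$. By (14) and (15),
$$\bar g_x-\bar g_y\ge cn^{-4/9}-O_P(n^{-1/2}).$$
Criterion (1) therefore selects the strictly worse attribute with probability tending to one, although the classes are balanced. An attribute independent of the class would not reveal this failure. Its empirical gain is at most $\mathrm{KL}(\bar P\|P)=O_P(n^{-2/3})$, far below the threshold.

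**EXAMPLE 2**

Fix $K=2$ and $\delta\le1/4$, and consider a difference of gains equal to $1/m$, with $m\to\infty$. The table gives the order of $n$ at which each method reaches this resolution. Its last row uses Theorem 3 below.

| Method | Number of elements |
|---|---|
| Criterion (1), which is invalid at this size | $m^2$ |
| Union bound over partitions | at least $m^3$ |
| Empirical gain with the best valid threshold | $m^{5/2}$ |
| Best possible test | $m^{5/2}/\ln m$ |

## 4 The Corrected Gain Algorithm

The excess in (8) comes from estimating $(z_v)_+$ by $(\bar z_v)_+$. We replace $t_+$ by a slightly smaller smooth function that has an unbiased estimator. The gap between the two functions will absorb the added noise for all pairs at once. Define

$$F(\omega)=2\omega-3+20(1-\omega)^2,\qquad\psi(t)=\frac t2+\frac1\pi+\frac1\pi\int_0^1\frac{1-(1+\omega^2F(\omega))\cos\omega t}{\omega^2}\,d\omega.$$

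For counts $X=(X_1,\dots,X_K)$, a vector $h$ and a scale $s>0$, put $Z=\sum_kX_kh_k$ and $W(\omega)=\prod_k(1+\mathrm i\omega h_k/s)^{X_k}$. Let

$$\Psi(X,h,s)=\frac Z2+\frac s\pi+\frac s\pi\int_0^1\frac{1-(1+\omega^2F(\omega))\operatorname{Re}W(\omega)}{\omega^2}\,d\omega.\tag{17}$$

The last integrand is a polynomial in $\omega$. Finally, let $\Lambda=n^{0.39}$, and let $[t]_\Lambda$ be the point of $[-\Lambda,\Lambda]$ nearest to $t$.

**Table 1: The corrected gain**

*Input:* $n$ stream elements and an attribute. *Output:* an estimate $\tilde g$ of its gain.

1. Call a value *heavy* if it occurs at least $n^{3/4}$ times among the first $\lfloor n/2\rfloor$ elements. Call all other values *light*.
2. Draw independent Poisson numbers $N'$ and $N$ with mean $\mu=n/8$. If either lies outside $[n/16,n/4]$, return 0.
3. Collect the value–class counts $X'_{vk}$ of the next $N'$ elements and $X_{vk}$ of the following $N$ elements. Bars refer to this last batch.
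4. For every pair $q$ and light value $v$, compute
$$Z_v=\sum_kX_{vk}h_k,\qquad s_v^2=\frac{200}L\Big(\sum_kX'_{vk}h_k^2+40L^3\Big),\qquad\Psi_v=\Psi(X_v,h,s_v).$$
5. Return
$$\tilde g=\max_q\Big\{\max_A\bar G(A,q)+\frac1N\sum_{v\ \rm light}[\Psi_v-(Z_v)_+]_\Lambda\Big\}.$$

*Lemma 5:* The function $b(t)=t_+-\psi(t)$ satisfies $b(t)\asymp1/(1+t^2)$. Moreover, let $X_1,\dots,X_K$ be independent Poisson variables, and fix $h$ and $s$. Put $\zeta=EZ/s$, $\sigma^2=\operatorname{Var}Z$ and $R^*=\Psi-\mathbf 1\{\zeta>0\}Z$. Then
$$ER^*=-s\,b(\zeta),\qquad E(R^*)^2\le Cs^2b(\zeta)\,e^{\sigma^2/s^2}.$$

*Proof:* We have $t_+=t/2+\pi^{-1}\int_0^\infty(1-\cos\omega t)\omega^{-2}d\omega$. Subtracting $\psi$ and integrating by parts twice gives
$$\pi b(t)=\int_0^1F(\omega)\cos\omega t\,d\omega-\int_1^\infty\frac{\cos\omega t}{\omega^2}\,d\omega=40\,\frac{t-\sin t}{t^3}-6\int_1^\infty\frac{1-\cos\omega t}{t^2\omega^4}\,d\omega.$$
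The subtracted term on the right lies between 0 and $\min\{3,4/t^2\}$. The first term is at least $16/3$ for $|t|\le2$, at least $20/t^2$ for $|t|\ge2$, and always at most $C/(1+t^2)$. This proves the first claim.

Differentiation gives, for $j\ge2$,
$$\psi'(t)=\frac12+\frac1\pi\int_0^1\Big(\frac1\omega+\omega F(\omega)\Big)\sin\omega t\,d\omega,\qquad\psi^{(j)}(t)=\frac1\pi\operatorname{Re}\int_0^1(1+\omega^2F(\omega))(\mathrm i\omega)^{j-2}e^{\mathrm i\omega t}\,d\omega.$$
The functions $(1+\omega^2F(\omega))\omega^{j-2}$ have uniformly bounded size and total variation on $[0,1]$. One integration by parts, together with the usual tail bound for the sine integral, shows that uniformly in $j\ge2$

$$\big|\psi'(t)-\mathbf 1\{t>0\}\big|+|\psi^{(j)}(t)|\le\frac C{1+|t|}\le C\sqrt{b(t)}.\tag{18}$$

Define real random variables $\chi_j$ by the Charlier-type expansion
$$\mathcal E(t):=e^{-t\zeta}\prod_k(1+th_k/s)^{X_k}=\sum_{j\ge0}\chi_j\frac{t^j}{j!}.$$
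In particular, $\chi_0=1$ and $\chi_1=Z/s-\zeta$. The Poisson generating function gives $E[\mathcal E(t)\mathcal E(t')]=e^{tt'\sigma^2/s^2}$. Poisson variables have all exponential moments, so we may compare coefficients. Hence the $\chi_j$ are orthogonal and $E\chi_j^2=j!(\sigma/s)^{2j}$.

Since $W(\omega)=e^{\mathrm i\omega\zeta}\mathcal E(\mathrm i\omega)$,
$$\operatorname{Re}W(\omega)=\sum_{j\ge0}\frac{\chi_j}{j!}\,\frac{\partial^j}{\partial\zeta^j}\cos\omega\zeta.$$
For $j\ge1$ and $0\le\omega\le1$, these derivatives are at most $(1+|\zeta|)\omega^2$ in absolute value. Also $\sum_j|\chi_j|/j!$ is finite, because $\mathcal E$ is entire. We may therefore integrate (17) term by term, which gives
$$\frac{R^*}s=-b(\zeta)+\chi_1\big(\psi'(\zeta)-\mathbf 1\{\zeta>0\}\big)+\sum_{j\ge2}\frac{\chi_j}{j!}\psi^{(j)}(\zeta).$$
By orthogonality and (18), the series converges in mean square and has the stated moments. □

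*Theorem 3:* Assume (2). For every attribute, with probability at least $1-\delta/2$,
$$-C\big((m/(nL))^{2/3}+\gamma\big)\le\tilde g-g\le C\gamma.$$
Consequently, $\epsilon_{\rm opt}\le C((m/(nL))^{2/3}+\gamma)$.

*Proof:* There are at most $n^{1/4}$ heavy values. By Chernoff's bound, outside an event of probability $Cn\exp(-cn^{3/4})\le\delta/20$, every light value has probability at most $8n^{-1/4}$ and the algorithm does not stop in line 2. Condition on a first batch with the former property.

In the analysis, define the later batches on an infinite stream for all $N'$ and $N$. Then all counts $X'_{vk}$ and $X_{vk}$ are independent Poisson variables with means $\mu P(v,k)$. For a light value put
$$R_v(q)=(Z_v)_+-\mathbf 1\{z_v>0\}Z_v+[\Psi_v-(Z_v)_+]_\Lambda.$$
For fixed $q$, these variables are independent. Unless the algorithm stops early, (8) gives

$$\tilde g=\max_q\Big\{\bar G(A_q,q)+\sum_{v\ \rm heavy}\Delta_v(q)+\frac1N\sum_{v\ \rm light}R_v(q)\Big\}.\tag{19}$$

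*Step 1: one light value.* Fix $q$ and define
$$\sigma_v^2=\mu\sum_kP(v,k)h_k^2\le4L^2n^{3/4},\qquad\tau_v^2=\frac{400}L(\sigma_v^2+40L^3),\qquad\beta_v=\frac{\tau_v^3}{\tau_v^2+\mu^2z_v^2}.$$
We claim that

$$Ee^{R_v/(2\Lambda)}\le1+Cn^{-5},\qquad Ee^{-R_v/(2\Lambda)}\le1+C\beta_v/\Lambda+Cn^{-5}.\tag{20}$$

We drop the index $v$. The variable $V=\sum_kX'_kh_k^2$ has mean $\sigma^2$, and $h_k^2\le4L^2$. The Poisson generating function gives
$$Ee^{-V/(4L^2)}\le e^{-\sigma^2/(8L^2)},\qquad Ee^{V/(4L^2)}\le e^{2\sigma^2/(4L^2)}.$$
Thus $\sigma^2/2-40L^3\le V\le2\sigma^2+40L^3$ with probability at least $1-2n^{-10}$. In that case

$$100\sigma^2/L\le s^2\le\tau^2.\tag{21}$$

Likewise, $Ee^{t(Z-\mu z)}\le e^{t^2\sigma^2}$ for $|t|\le1/(2L)$. Hence $E\exp\big(|Z-\mu z|/(2Ln^{3/8})\big)\le2e$, and with probability at least $1-n^{-10}$

$$|Z-\mu z|\le\Lambda/2.\tag{22}$$

The number $R^0=Z_+-\mathbf 1\{z>0\}Z$ lies in $[0,|Z-\mu z|]$. Therefore $|R|\le\Lambda+|Z-\mu z|$ and $Ee^{|R|/\Lambda}\le C$. By the Cauchy–Schwarz inequality, outcomes violating (21) or (22) contribute at most $Cn^{-5}$ to either expectation in (20).

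Now condition on counts $X'$ satisfying (21), and put $\beta^*=s\,b(\mu z/s)$. The function $s^3/(s^2+\mu^2z^2)$ increases with $s$, so $0<\beta^*\le C\beta$. Also $se^{\sigma^2/s^2}\le C\sqrt L\,n^{0.385}=o(\Lambda)$. For large $n$, Lemma 5 therefore gives
$$ER^*=-\beta^*,\qquad E(R^*)^2\le\Lambda\beta^*/4.$$

The variable $R$ is the point of $[R^0-\Lambda,R^0+\Lambda]$ nearest to $R^*$. Under (22), this interval contains $[-\Lambda/2,\Lambda/2]$. It follows that
$$|R|\le\min\{|R^*|,3\Lambda/2\},\qquad|R-R^*|\le2(R^*)^2/\Lambda.$$
Using $e^t\le1+t+t^2$ for $|t|\le1$, we obtain, under (22),
$$e^{\pm R/(2\Lambda)}\le1\pm\frac{R^*}{2\Lambda}+\frac{2(R^*)^2}{\Lambda^2}.$$
The right side is positive for every $R^*$. Its expectation over the event (22) is thus at most its full expectation, which is at most $1\mp\beta^*/(2\Lambda)+\beta^*/(2\Lambda)$. This proves (20).

*Step 2: the upper deviation.* Multiply the first inequality in (20) over the light values. Apply Markov's inequality and a union bound over the at most $n^{4K}$ pairs. With probability at least $1-\delta/20$, all pairs satisfy
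$$\sum_{v\ \rm light}R_v(q)\le C\Lambda dL\le Cn\gamma.$$
Here we used $\Lambda\sqrt d\,L\le n^{0.49}L$.

Conditionally on $N\in[n/16,n/4]$, apply Lemma 2, and Lemma 3 with $\mathcal V$ the set of heavy values. Since $\phi(n^{-3/4})\le C\gamma$, every expression in braces in (19) is at most $g-\eta(q)/4+C\gamma$. Hence $\tilde g\le g+C\gamma$.

*Step 3: the lower deviation.* Take $q=q^*$. By the second inequality in (20), with probability at least $1-\delta/20$,
$$\sum_{v\ \rm light}R_v(q^*)\ge-C\sum_{v\ \rm light}\beta_v-C\Lambda d.$$
Together with Lemma 2 and $\Delta_v\ge0$, this gives

$$\tilde g\ge g-C\gamma-\frac C\mu\sum_{v\ \rm light}\beta_v.\tag{23}$$

For $j\ge0$, let $S_j$ be the set of light values with $\mu|z_v|\le2^j\tau_v$, and put $B_j=\mu^{-1}\sum_{v\in S_j}\tau_v$. By the definitions,

$$\frac1\mu\sum_{v\ \rm light}\beta_v\le\sum_{j\ge0}4^{1-j}B_j,\qquad\Gamma(S_j)\le2^jB_j.\tag{24}$$

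Put $\rho=m/(nL)$. Since $\sum_{v\in S_j}\sigma_v^2=\mu U(S_j)$ and $|S_j|\le m$, the Cauchy–Schwarz inequality gives
$$B_j\le C_1\sqrt{\rho\,U(S_j)}+C_1L^2\rho$$
for an absolute constant $C_1$. Multiply by $2^{j+1}$ and apply Lemma 1 with $4^{j+1}C_1^2\rho$ in place of $\rho$. The result is
$$2^{j+1}B_j\le\Gamma(S_j)+\eta(q^*)+C4^j\phi(\rho)\le2^jB_j+1/n+C4^j\phi(\rho).$$
Thus $B_j\le1/n+C2^j\phi(\rho)$. Substitution in (24) and (23) gives $\tilde g\ge g-C\gamma-C\rho^{2/3}$.

The excluded events have total probability less than $\delta/2$. Finally, let $\epsilon$ be the resulting bound on $|\tilde g-g|$. The test that accepts $a^x$ when $\tilde g_x-\tilde g_y>2\epsilon$ shows that $\epsilon_{\rm opt}\le5\epsilon$. □

## 5 Conclusions

In the range (2), we determined up to absolute constants both the best threshold for the empirical information gain and the best resolution of any test comparing two nominal attributes. The search over partitions costs $(m/n)^{2/3}$ for the empirical gain. The best possible correction replaces $n$ by $n\ln n$ in this term. The number of classes and the confidence level enter through a separate additive term, which no test can improve. For fixed $K$ and $\delta$, the order $n^{-1/2}$ of the criterion in [20] is therefore attainable up to $m\asymp n^{1/4}$ with its own statistic, and up to $m\asymp n^{1/4}\ln n$ with the best one.

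The constants in the proofs are large. The corrected gain serves to show that the lower bound is sharp, and we have not evaluated it experimentally. Practical constants and the optimal rates outside (2) are not addressed here.
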